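# Exact Extraction of Relational Features and their Weights from Black-Box Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Compositional Relational Machine (CRM) explains a black-box predictor with relational features, composed at random and then weighted by gradient descent. Three things are left to chance: (1) whether the features are the ones on which the black box depends; (2) whether the CRM reproduces the black box; and (3) whether the CRM is as small as it could be. We show how queries to the black box can secure all three. A predictor that depends in any way on finitely many relational features has a unique least set of connected features determining it. We recover this set in polynomial time from labels and counterexamples. If the predictor's score is computed by a CRM with a linear output, we recover in polynomial time such a CRM with the fewest output vertices, with its exact features and weights. The features may be cyclic and non-determinate, and the algorithms make no subsumption tests. For weighted sums of $t$ rules with negated features, of total size $S$, we give an algorithm with time $S^{O(\log t)}$. Under a cryptographic assumption, the exponent must grow with $t$, although the propositional problem is solvable in polynomial time.

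## 1 Introduction

Much of the work in a relational learning problem lies in finding its features. Plotkin (1970) showed how to compute what two examples have in common, but repeating his operation produces clauses of exponential size. Practical systems therefore generate many candidate features and leave the choice to a statistical learner. When the aim is to explain an existing model, there is another source of information. As Craven and Shavlik (1996) observed, the model can be asked about instances of our own making.

Srinivasan, Baskar, Dash and Shah (2022) showed that every feature in a mode language can be derived from simple features by two operators: $\rho_1$, which equates variables, and $\rho_2$, which conjoins features. They arrange randomly sampled derivations into a network, the CRM, and train it to imitate a black box. Their result says that the right features can be derived, but not how to find them. There are three obstacles:

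1. From labelled data alone, even one path-shaped feature cannot be efficiently PAC-learned unless RP = NP (ten Cate, Funk, Jung and Lutz, 2024).
2. The query algorithms for disjunctions of features rely on monotonicity, whereas in a weighted model features can mask or cancel each other.
3. Evaluating a feature is NP-complete.

We overcome these by applying $\rho_2$ to instances as well as to features. This places a candidate feature in a context where its effect on the black box is visible. The contributions are as follows.

**(a) Representation.** Every predictor determined by finitely many features has a unique set of *essential* features. They can be found in polynomial time, however the predictor combines them (Theorem 1).

**(b) Extraction.** The smallest linear CRM computing a given score can be found in polynomial time (Theorem 2). Sums of rules with negation, including ensembles of first-order regression trees of any depth, can be extracted in quasi-polynomial time (Theorem 3).

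**(c) Fidelity and limits.** Unlabelled data from any distribution suffice for fidelity $1-\varepsilon$, with a guarantee for each reported feature (Corollary 1). Under a cryptographic assumption, Theorem 2 fails if we add negation or replace scores by labels (Theorem 4).

Section 2 treats features and Section 3 treats CRMs. Section 4 concerns fidelity, Section 5 describes related work, and Section 6 concludes. Two longer proofs are in the appendices.

## 2 Relational Features and their Discovery

### 2.1 Preliminaries

We fix function-free mode declarations satisfying the constraints of Srinivasan et al. In particular, each predicate has one mode, and each body predicate has an input argument. Constants are absorbed into predicate names, and equalities are eliminated by substitution. We also require that the head variable $X$ never occupies an output position. This is automatic if no output argument has the type of $X$, as in their modes for trains and molecules.

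**Definition 1 (Body).** A *body* is a finite set of well-typed literals, with $X$ in no output position, that can be ordered so that every input variable is $X$ or an output of an earlier literal. We write $C\to A$ if $C\theta\subseteq A$ for a substitution $\theta$ fixing $X$. Bodies are *equivalent*, written $C\equiv A$, if $C\to A$ and $A\to C$.

A body $C$ stands for the *feature* $p(X)\leftarrow C$. An *instance* is also a body: it lists the facts about an individual, which is named $X$. The value $f_C(A)$ is 1 if $C\to A$, and 0 otherwise. A *predictor* is a function $F$ on all instances.

We use three elementary facts:

- If $C\theta\subseteq A$, then $C\theta$ is a body.
- Such a $\theta$ sends no other variable to $X$, because every other variable occurs as an output.
- Every set of well-typed literals contains a largest body, which can be found greedily.

**Definition 2 (Sum and Product).** The *sum* $A\oplus B$ is the union of $A$ and $B$ after renaming apart their variables other than $X$. This is the operator $\rho_2$.

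For the *product* $A\times B$, form $q((a_1,b_1),\dots,(a_n,b_n))$ for all $q(a_1,\dots,a_n)\in A$ and $q(b_1,\dots,b_n)\in B$. Then rename $(X,X)$ as $X$ and take the largest body. This is Plotkin's least general generalisation, restricted to the mode language.

**Definition 3 (Connected Feature).** A non-empty body is *connected* if it cannot be partitioned into two non-empty sets sharing no variable other than $X$.

Every body is the sum of its connected components, which are bodies.

**Lemma 1 (Lattice Lemma).**

(a) $C\to A\times B$ iff $C\to A$ and $C\to B$.

(b) $A\oplus B\to C$ iff $A\to C$ and $B\to C$.

(c) If $C$ is connected, then $C\to A\oplus B$ iff $C\to A$ or $C\to B$.

*Proof.* For (a), compose with the projections in one direction and pair the substitutions in the other. The paired image of $C$ is a body, so it lies in the largest body. Part (b) is immediate. For (c), the literals sent into $A$ and the remaining literals share no variable other than $X$. One of these sets must be empty. ∎

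### 2.2 Essential Features

A finite set $\mathcal C$ of features *determines* $F$ if instances that agree on every feature in $\mathcal C$ have the same value of $F$. Any model applied to a vector of relational features is such a predictor. By Lemma 1(b), we may take the members of $\mathcal C$ to be connected. Equivalent instances then have equal values of $F$, a fact we use throughout.

Write
$$K_{\mathcal C}(A)=\bigoplus\{C\in\mathcal C: C\to A\}.$$
This instance maps into $A$ and agrees with $A$ on $\mathcal C$. So $\mathcal C$ determines $F$ iff $F=F\circ K_{\mathcal C}$.

**Lemma 2 (Essential Feature Lemma).** Identify equivalent features. If finite sets $\mathcal C,\mathcal C'$ of connected features both determine $F$, then so does $\mathcal C\cap\mathcal C'$.

*Proof.* Starting from $A$, apply $K_{\mathcal C}$ and $K_{\mathcal C'}$ alternately. Each step preserves $F$ and the values of the common features. The sequence descends within a finite set, so it reaches some $B$ with $B\equiv K_{\mathcal C}(B)\equiv K_{\mathcal C'}(B)$.

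Let $C$ be $\to$-maximal among the members of $\mathcal C$ true in $B$. By Lemma 1(c), $C\to C'\to C''$ for some $C'\in\mathcal C'$ and $C''\in\mathcal C$, both true in $B$. Maximality gives $C\equiv C'$. Hence $B\equiv K_{\mathcal C\cap\mathcal C'}(B)=K_{\mathcal C\cap\mathcal C'}(A)$, and $F(A)=F(K_{\mathcal C\cap\mathcal C'}(A))$. ∎

There is therefore a least determining set of connected features. We denote it by $\mathrm{Ess}(F)$ and call its members *essential*. Let $r$ be their number. Let $N$ be their total number of variables, counting $X$ once for each feature.

### 2.3 Discovering Features by Queries

**Definition 4 (Extractor).** An *extractor* is a deterministic algorithm that may query $F$, holds a hypothesis, and receives instances one at a time. For each instance it either *accepts* or *updates*. It may accept only if the hypothesis is correct on that instance, and it then keeps the hypothesis. We write $L$ for the total size of the instances received.

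An extractor with at most $M$ updates on every sequence reaches $F$ after at most $M$ counterexamples. It is thus an exact learner in the sense of Angluin (1988). Our extractors are given no bounds on the size of $F$.

**Theorem 1 (Feature Discovery).** Let $F$ take values in any set and be determined by finitely many features. Let $S$ be the total size of $\mathrm{Ess}(F)$. There is an extractor with hypotheses $F\circ K_{\mathcal D}$, where $\mathcal D$ is a list of connected features, such that:

(i) it makes at most $N$ updates and runs in time polynomial in $S$ and $L$;

(ii) at all times, the members of $\mathcal D$ are derivable by $\rho_1$ alone from distinct essential features;

(iii) if the hypothesis equals $F$, then $\mathcal D=\mathrm{Ess}(F)$ up to equivalence.

The hypothesis still calls $F$ to combine the features. This cannot be avoided in general, since a function of $r$ features may need $2^r$ bits to describe. Section 3 removes the call for weighted models.

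For bodies $U,D$, let
$$Z(U,D)=\{C\in\mathrm{Ess}(F): C\to D,\ C\not\to U\}.$$
These sets appear only in the analysis. By Lemma 1(c), they contain exactly the essential features on which $U\oplus D$ and $U$ differ.

**Definition 5 (Certificate).** A pair $(U,D)$ is a *certificate* if $F(U\oplus D)\ne F(U)$, and $C\theta=D$ whenever $C\in Z(U,D)$ and $C\theta\subseteq D$ with $\theta$ fixing $X$. We call $U$ the *context*.

For a certificate, $Z(U,D)$ is non-empty. So $D$ arises from an essential feature by equating output variables. In particular, $D$ is connected and no larger than that feature.

**Procedure 1 (Tighten).** The input is $(U,D)$ with $F(U\oplus D)\neq F(U)$. For each literal $\ell$ of the original $D$ that is still in $D$ when its turn comes:

1. Let $D^-$ be the largest body in $D\setminus\{\ell\}$.
2. If $F(U\oplus D^-)\ne F(U)$, set $D:=D^-$. Otherwise set $U:=U\oplus D^-$.

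Return the final pair.

**Lemma 3 (Tightening Lemma).** Tighten$(U,D)$ returns a certificate $(U',D')$ with $D'\subseteq D$ and $Z(U',D')\subseteq Z(U,D)$.

*Proof.* The first branch clearly preserves $F(U\oplus D)\ne F(U)$. In the second, $D^-\to D$ gives
$$F(U\oplus D^-\oplus D)=F(U\oplus D)\ne F(U)=F(U\oplus D^-).\tag{1}$$
Both branches can only shrink $Z$.

Suppose $C\theta\subseteq D'$ omits a literal $\ell\in D'$. As $\ell$ survived, the body $D^-$ formed at its turn was added to the context. That body contains $C\theta$. So $C\to U'$, and $C\notin Z(U',D')$. ∎

We keep a list of certificates $(U_1,D_1),\dots,(U_k,D_k)$, initially empty. Write
$$Z_j=Z(U_j,D_j),\qquad \mathrm{vec}(A)=\{j:D_j\to A\},\qquad K_y=\bigoplus_{j\in y}D_j .$$

**Procedure 2 (Observe).** The input is an instance $A$. Start with $y=\emptyset$.

1. For $j=1,\dots,k$, let $B=D_j\times A$.
   - (a) If $F(U_j\oplus B)=F(U_j)$, set $U_j:=U_j\oplus B$.
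   - (b) Otherwise let $(U,D)=\mathrm{Tighten}(U_j,B)$. If $D$ has more variables than $D_j$, replace the $j$th certificate by $(U,D)$ and return *revised*. If it does not, add $j$ to $y$.
2. If $F(A)=F(K_y)$, return $y$. Otherwise append $\mathrm{Tighten}(K_y,A)$ to the list and return *revised*.

**Example 1.** Let $C$ say that a short car and a closed car have the same colour:
$$has\_car(X,Y),\ short(Y),\ colour(Y,W),\ has\_car(X,Z),\ closed(Z),\ colour(Z,W).$$
Let $F$ be the exclusive-or of $C$ and "some car is jagged". A train with a single short, closed, coloured car yields $D_1=C\{Z/Y\}$, which is too specific.

Now let $A$ have two cars of one colour, the first short and the second closed and jagged. Then $F(A)=0$. But $D_1\times A$ is a copy of $C$, and Step 1(b) replaces $D_1$ by it. A negative instance has undone an application of $\rho_1$.

**Lemma 4 (Observation Lemma).** In any sequence of calls to Observe:

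(a) every listed pair is a certificate, and the sets $Z_j$ are pairwise disjoint and never grow;

(b) if a call returns $y$, then $y=\mathrm{vec}(A)$ and $F(A)=F(K_y)$, and after the call $f_C(A)=f_{D_j}(A)$ for all $j$ and all $C\in Z_j$;

(c) at most $N$ calls return *revised*.

*Proof.* In Step 1(a) we have $B\to D_j$, so the computation (1) shows that the pair remains a certificate. A feature mapping into both $D_j$ and $A$ maps into $B$, which is now in the context. So no member of $Z_j$ maps into $A$. Since $Z_j\neq\emptyset$, it follows that $D_j\not\to A$.

In Step 1(b) we have $Z(U,D)\subseteq Z(U_j,B)\subseteq Z_j$. Take $C\in Z(U,D)$ with $C\theta=D$, and let $\pi$ be the projection from $D$ to $D_j$. As $(U_j,D_j)$ is a certificate, $D\pi=C\theta\pi=D_j$. If $D$ has no more variables than $D_j$, then $\pi$ is a renaming. In that case $D_j\to D\to A$, and every member of $Z_j$ maps into $A$. This proves (b).

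In Step 2 we have $K_y\to A$, so $F(K_y\oplus A)=F(A)$ and the call to Tighten is legitimate. Members of the new set $Z$ map into $A$ but not into $K_y$. The first property excludes them from $Z_j$ for $j\notin y$, and the second excludes them for $j\in y$. This proves (a).

For (c), stop at any time and choose $C_j\in Z_j$ for each $j$. These features are distinct. Every replacement of $D_j$ increased its number of variables, which is at most that of $C_j$. So the creation and the replacements of the $j$th entry together number at most the variables of $C_j$, counting $X$. Sum over $j$. ∎

*Proof of Theorem 1.* Pass each instance to Observe, and accept iff it returns a set. Lemma 4 gives correctness, the bound on updates, and (ii). The $D_j$ have total size at most $S$. Hence each call makes polynomially many queries, and adds to the contexts an amount polynomial in $S$ and the size of $A$. This gives the time bound.

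If $F=F\circ K_{\mathcal D}$, then $\mathcal D$ determines $F$ and so contains $\mathrm{Ess}(F)$. As $k\le r$, the two are equal. ∎

**Remark 1.** Observe evaluates the features on $A$ without a subsumption test. It obtains their values from the black box, or else makes one of its $N$ revisions.

## 3 Extracting Compositional Relational Machines

### 3.1 CRMs as Weighted Sums of Features

A CRM is a directed acyclic graph with a feature $C_v$ at each vertex. The feature at a non-input vertex is obtained from those at its predecessors by $\rho_1$ or $\rho_2$. An input vertex computes $h_v=f_{C_v}$. Any other vertex computes
$$h_v=f_{C_v}\cdot g_v\Big(\sum_u w_{uv}h_u\Big),$$
where $g_v$ is an activation function and $u$ ranges over the predecessors. The CRM is *Simple* if its input features are M-simple, meaning that their dependency graphs have one sink.

We call a CRM *linear* if its score is an affine function of the values at its output vertices. With a softmax output, the log-odds of any two classes is such a score.

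**Lemma 5 (Canonical Form Lemma).** The scores of linear CRMs are exactly the functions
$$F=\sum_{i=1}^t w_i f_{C_i},\qquad w_i\neq0,\quad C_i \text{ pairwise inequivalent}.\tag{2}$$
A constant term corresponds to the empty body. The form (2) is unique up to order and equivalence, and can be converted into a linear Simple CRM in polynomial time.

*Proof.* If $C_v$ is true, so are the features at its predecessors. By induction, $h_v=c_vf_{C_v}$ for a constant $c_v$. This gives (2).

For uniqueness, suppose $\sum\alpha_if_{C_i}=0$ with the $C_i$ inequivalent and some $\alpha_i\neq0$. Evaluate at a $\to$-minimal $C_i$ among those with $\alpha_i\ne0$. The result is $\alpha_i=0$, a contradiction.

For the converse we use the Derivation Lemma of Srinivasan et al. It states that every clause in the mode language is equivalent to one derivable by $\rho_1,\rho_2$ from renamed copies of its maximal M-simple subclauses. Their derivation takes at most one $\rho_2$ step per subclause and one $\rho_1$ step per variable of the copies. Use a separate derivation for each non-empty $C_i$, with ReLU activations and incoming weights summing to 1. Then every $c_v$ is 1. ∎

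So the non-constant terms of (2) give a linear CRM for $F$ with the fewest possible output vertices.

**Theorem 2 (Extraction of Linear CRMs).** Let $F$ have canonical form (2), with rational weights and total size $S$, including the weights. There is an extractor that makes at most $N+(N+1)t$ updates and runs in time polynomial in $S$ and $L$. Each hypothesis is a linear Simple CRM whose score has at most $t$ terms. A hypothesis equal to $F$ has exactly the weights of (2) and, up to equivalence, its features.

### 3.2 Structure Selection

The components of the $C_i$ determine $F$, so Section 2 applies. Call the period between consecutive revisions a *phase*. There are at most $N+1$ phases. Whenever any call to Observe returns *revised*, we keep the certificates, discard everything else, and begin a new phase.

A phase begins by observing each $D_j$. This yields ${\downarrow}j=\{i:D_i\to D_j\}$. Outside Observe, we retain one index from each class of equivalent $D_j$, and call the retained indices $1,\dots,k$.

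A set $y\subseteq[k]$ is *closed* if ${\downarrow}j\subseteq y$ for all $j\in y$. Every $\mathrm{vec}(A)$ is closed. By Lemma 1,
$$\mathrm{vec}(A\times B)=\mathrm{vec}(A)\cap\mathrm{vec}(B),\qquad \mathrm{vec}(A\oplus B)=\mathrm{vec}(A)\cup\mathrm{vec}(B),$$
and $\mathrm{vec}(K_y)=y$ for closed $y$.

Let $\top=[k]$, and let $e_j=\{i:j\notin{\downarrow}i\}$ be the largest closed set that omits $j$. Every closed $y$ equals $\bigcap_{j\notin y}e_j$.

It remains to learn the function $g(y)=F(K_y)$ on closed sets. We cannot assume that $g$ is a sparse polynomial. An undiscovered feature behaves in $g$ like the disjunction of the $D_j$ into which it maps, and a disjunction may expand into exponentially many monomials. The next lemma shows that excess complexity in $g$ forces a revision.

**Lemma 6 (Rank Lemma).** Let $x_1,\dots,x_m,z_1,\dots,z_m$ be closed sets such that $H=(g(x_a\cap z_b))_{a,b}$ is non-singular. If all the instances $K_{x_a}\times K_{z_b}$ are observed without a revision, then $m\le t$.

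*Proof.* By Lemmas 4(b) and 1(a),
$$H_{ab}=F(K_{x_a}\times K_{z_b})=\sum_{i=1}^t w_i\,f_{C_i}(K_{x_a})\,f_{C_i}(K_{z_b}).$$
So $H$ has rank at most $t$. ∎

### 3.3 Parameter Estimation

*Proof of Theorem 2.* In each phase we maintain a *table* of sets $x_a,z_b$ as in Lemma 6, starting with $m=0$. For closed $y,y'$, define a row vector, a column vector and a number:
$$u(y)=\big(g(y\cap z_b)\big)_b\,H^{-1},\qquad v(y)=\big(g(x_a\cap y)\big)_a,$$
$$\Delta(y,y')=g(y\cap y')-u(y)v(y').$$

Adding the row $y$ and the column $y'$ multiplies $\det H$ by $\Delta(y,y')$. So if this number is non-zero, we can *extend* the table. After each extension we observe the instances in Lemma 6. At most $t$ extensions in a phase pass this check.

Let $M_j$ be the $m\times m$ matrix whose $a$th row is $u(x_a\cap e_j)$. We claim that
$$\Delta(y,e_j\cap z_b)=0\text{ for all }b\quad\Longrightarrow\quad u(y\cap e_j)=u(y)M_j.\tag{3}$$
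Indeed, the premise says that
$$g(y\cap e_j\cap z_b)=\sum_a u(y)_a\,g(x_a\cap e_j\cap z_b)=(u(y)M_jH)_b .$$

*Forming the hypothesis.* Extend the table until $\Delta(x_a\cap e_i,\,e_j\cap z_b)=0$ for all $a,b,i,j$. By (3), the $a$th row of $M_iM_j$ is then $u(x_a\cap e_i\cap e_j)$. Hence $M_iM_j=M_jM_i$ and $M_j^2=M_j$.

For $T\subseteq[k]$, put
$$E_T=\prod_{j\in T}(I-M_j)\prod_{j\notin T}M_j,\qquad \omega_T=u(\top)\,E_T\,v(\top).$$
The $E_T$ are idempotents with sum $I$, and $E_TE_{T'}=0$ for $T\neq T'$. So at most $m\le t$ of them are non-zero. The same holds for the products over the first $j$ indices. We can therefore list the non-zero $E_T$ by splitting on one index at a time and discarding zero products.

The hypothesis is
$$\hat F=\sum_T\omega_T f_{K_T},$$
converted into a CRM by Lemma 5. If $\mathrm{vec}(A)=y$, then
$$\hat F(A)=\sum_{T\subseteq y}\omega_T=u(\top)\Big(\prod_{j\notin y}M_j\Big)v(\top).\tag{4}$$

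*Processing an instance.* Observe $A$. If there is no revision, we obtain $y=\mathrm{vec}(A)$ with $g(y)=F(A)$. Accept if (4) equals $g(y)$.

Otherwise list the indices outside $y$ as $j_1,\dots,j_p$. Put $y_0=\top$ and $y_i=y_{i-1}\cap e_{j_i}$, so that $y_p=y$. If some $\Delta(y_{i-1},e_{j_i}\cap z_b)$ is non-zero, extend the table with that pair. If none is, (3) and (4) give $\hat F(A)=u(y)v(\top)$. Then $\Delta(y,\top)\ne0$, and we extend with $(y,\top)$. After a revision or an extension, form a new hypothesis.

*Bounds.* Every update includes a revision or an extension that passes its check. So there are at most $N+(N+1)t$ updates. The extra calls to Observe are polynomial in number, and their instances have size polynomial in $S$. Values of $g$ are sums of weights of $F$. All other numbers come from inverting $H$ and multiplying $O(k)$ matrices, so they have polynomial length.

Finally, if $\hat F=F$, then by Lemma 5 every $C_i$ is equivalent to a feature of $\hat F$. As $\hat F$ has at most $t$ terms, it is the canonical form. ∎

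### 3.4 Negated Features

A *rule* is a product of factors $f_C$ and $1-f_C$, with each $C$ connected. A *rule ensemble* is a weighted sum of rules.

Consider a first-order regression tree in the sense of Blockeel and De Raedt (1998), where each node adds one literal to the current query. If the current query is true, the extended query fails exactly when the component of the new literal fails. So each leaf is a rule, and a sum of such trees is a rule ensemble.

If each rule has $O(\log S)$ negated factors, we can multiply out and Theorem 2 gives polynomial time. In general we have the following.

**Theorem 3 (Extraction of Rule Ensembles).** Let $F$ be a rational weighted sum of $t\geq 2$ rules, of total size $S$. Put $R=1+\lfloor\log_{3/2}t\rfloor$. There is an extractor whose hypotheses are rule ensembles, which makes at most $N+(N+1)(2r+1)^R$ updates and runs in time $S^{O(\log t)}\,\mathrm{poly}(L)$.

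*Proof.* See Appendix A. ∎

## 4 Fidelity of CRMs as Explanation Machines

### 4.1 Predictive and Explanatory Fidelity

Counterexamples are seldom available in practice. Unlabelled data can replace them.

**Corollary 1.** Give any of the three extractors independent instances from an arbitrary distribution. Let $\bar r\ge r$. Stop as soon as the $i$th hypothesis, for some $i$, has accepted
$$m_i=\Big\lceil\varepsilon^{-1}\ln\frac{(\bar r+1)\,i(i+1)}{\delta}\Big\rceil$$
instances. With probability at least $1-\delta$:

(i) the hypothesis agrees with $F$ on a new instance with probability at least $1-\varepsilon$;

(ii) there are distinct essential features $C_j$ such that each $D_j$ is derivable from $C_j$ by $\rho_1$, and $\Pr[f_{D_j}\ne f_{C_j}]\le\varepsilon$.

*Proof.* Condition on the state when the $i$th hypothesis is formed. If its error exceeds $\varepsilon$, it accepts $m_i$ instances with probability at most $e^{-\varepsilon m_i}$.

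There are at most $r$ pairs $(j,C)$ with $C\in Z_j$. Suppose $\Pr[f_{D_j}\ne f_C]>\varepsilon$ for such a pair. By Lemma 4(b), the probability that all $m_i$ instances are accepted and $C$ remains in $Z_j$ is also at most $e^{-\varepsilon m_i}$.

These events have total probability at most $\sum_i\delta/(i(i+1))=\delta$. If none occurs, choose any $C_j$ from each final $Z_j$. ∎

An extractor with at most $M$ updates thus needs $O(M\varepsilon^{-1}\log(\bar rM/\delta))$ instances. Part (ii) ties each reported feature to one that the black box needs, both in form and in coverage.

### 4.2 Limits

Our lower bound uses the conjectured security of Goldreich's (2000) function on expanders, in a form following Applebaum and Raykov (2016). Consider a hypergraph on $\nu$ vertices whose edges are $d$-tuples of distinct vertices. It is *$(\alpha,\gamma)$-expanding* if every $q\le\nu^\gamma$ edges cover at least $\alpha dq$ vertices.

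**Assumption E.** There are $\alpha,\gamma\in(0,1)$ such that, for infinitely many $d$, some $P:\{0,1\}^d\to\{0,1\}$ has the following property. Take any sequence of $(\alpha,\gamma)$-expanding hypergraphs with $\nu\to\infty$ and polynomially many edges. For uniform $x\in\{0,1\}^\nu$, no polynomial-size circuits distinguish the string $(P(x_e))_e$ from a uniform string with advantage $1/2$.

Here a *learner* uses queries and counterexamples, and its hypotheses must be evaluable in polynomial time without calling $F$. Let $L_0$ be the size of the largest counterexample received so far.

**Theorem 4 (Limits of Extraction).** Under Assumption E:

(a) For every $c$ there is a constant $t$ such that sums of $t$ rules cannot be exactly learned in time $O((S+L_0)^c)$.

(b) Linear CRMs cannot be exactly learned as classifiers in polynomial time if queries reveal only the sign of the score.

Both hold even if the learner is given a determining set of connected features, all of the form "the train has a car with these attributes".

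*Proof.* See Appendix B. ∎

Propositional sums of $t$ rules can be learned in time polynomial in $t$ and the number of attributes (Beimel et al., 2000). The relational problem is harder because features imply one another, so that some vectors of feature values cannot be presented to the black box.

## 5 Related Work

**Relational features.** The mode language, the operators, the Derivation Lemma and CRMs are due to Srinivasan et al. (2022). Our connected features are close to the independent features of Saha et al. (2012). For databases without modes, ten Cate, Dalmau, Kolaitis and Wu (2024) show that the classes determined by finitely many conjunctive queries are exactly the first-order classes closed under homomorphic equivalence.

**Relational learning with queries.** The closest results concern disjunctions of features (Reddy and Tadepalli, 1997; ten Cate, Dalmau and Kolaitis, 2013). Taking a product and then deleting literals comes from that work. Ten Cate, Funk, Jung and Lutz (2024) showed that disjunctions can be PAC-learned with queries and no NP oracle. Khardon (1999) learns function-free Horn expressions in time exponential in the number of variables. Bshouty (2025) learns arbitrary functions of $d$ monotone functions on a finite lattice, in time exponential in $d$.

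Theorem 1 is polynomial in both the number of features and their size, for every way of combining them. What makes this possible is the growing context, which absorbs each product that has no effect. Restarting a learner whenever a relevant attribute is discovered follows Blum, Hellerstein and Littlestone (1995).

**Weighted models.** When all literals have the form $q(X)$, Theorem 2 recovers the learnability of sparse multilinear polynomials over the rationals, due to Schapire and Sellie (1996). The non-singular table is adapted from the learning of multiplicity automata (Beimel et al., 2000). Reading terms from commuting matrices is familiar from moment problems (Laurent and Mourrain, 2009). Appendix A combines a three-way split, in the manner of Bshouty (1997), with a rank like that of Ehrenfeucht and Haussler (1989).

**Hardness.** Making queries useless by a validity test is due to Angluin and Kharitonov (1995). Daniely and Vardi (2021) derive hardness of learning from local generators on random hypergraphs. We need the stronger assumption covering all expanders. Its tension with simply described expanders is studied by Oliveira, Santhanam and Tell (2019). Our expander uses the recursive construction of Christiani, Pagh and Thorup (2015).

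## 6 Conclusion

If a black box depends on finitely many relational features, those features are well defined and can be found efficiently. If its score is that of a linear CRM, the smallest such CRM can also be found efficiently. Negated features raise the cost to quasi-polynomial time, and under Assumption E a polynomial bound is impossible.

These conclusions have conditions. The black box must answer on synthetic instances, which obey the modes but need not describe real objects or be closed under background rules. Theorems 2 and 3 need exact scores. A predictor that distinguishes equivalent instances, as a graph network that counts atoms may do, is not covered, and no CRM equals it on all instances. We leave open the problem of finding a near-best CRM for such a predictor.

## Appendix A. Proof of Theorem 3

We use the phases of Section 3.2. Number the indices so that $i\in{\downarrow}j$ implies $i\ge j$.

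**Cells.** A *cell* is a word $\sigma\in\{0,1,*\}^k$ such that $\sigma_i=1$ whenever $\sigma_j\ne0$ and $i\in{\downarrow}j\setminus\{j\}$. Let $O_\sigma$ and $J_\sigma$ be the positions of its ones and its stars. For every $Q\subseteq J_\sigma$, the set $O_\sigma\cup Q$ is closed. Put
$$\partial g(\sigma)=\sum_{Q\subseteq J_\sigma}(-1)^{|J_\sigma\setminus Q|}\,g(O_\sigma\cup Q).$$

The prefixes of cells form a tree. A node is *forced* if its next letter must be 1. Otherwise it is *free* and has three children.

At each free node, select either the children $\{0,1\}$ or the children $\{0,*\}$. At a forced node select the only child. A cell is *selected* if its whole path is. For a selected cell, define a rule $\psi_\sigma(y)$, treating $y$ as a bit vector. Position $j$ contributes:

- the factor $y_j$, if $\sigma_j\neq0$;
- the factor $1-y_j$, if $\sigma_j=0$ and the selection was $\{0,1\}$;
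- no factor, otherwise.

For every selection and every closed $y$,
$$g(y)=\sum_{\sigma\text{ selected}}\partial g(\sigma)\,\psi_\sigma(y).\tag{5}$$
To see this, extend $g$ arbitrarily to $\{0,1\}^k$. Expand one variable at a time, using
$$G=(1-y_j)G|_0+y_jG|_1\qquad\text{or}\qquad G=G|_0+y_j(G|_1-G|_0)$$
according to the selection. At a forced node use the first identity. Its 0-branch carries a factor $y_i(1-y_j)$ with $j\in{\downarrow}i$, so it vanishes on closed sets.

**The algorithm.** We keep a set $W$ of cells with $\partial g\ne0$, empty at the start of each phase. A cell has rank 1 if it is in $W$, and rank 0 otherwise. An internal node has the largest rank of its children, plus one if it has three children of equal positive rank. Ranks never decrease as $W$ grows.

At a free node, select $\{0,*\}$ if the $*$-child has smaller rank than the 1-child. Otherwise select $\{0,1\}$. The hypothesis is the part of (5) with $\sigma\in W$, with $y_j$ replaced by $f_{D_j}$.

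Observe each instance received. If there is no revision, accept when the hypothesis is correct at the returned $y$. If it is wrong, then by (5) some selected $\sigma\notin W$ has $\psi_\sigma(y)=1$ and $\partial g(\sigma)\ne0$.

Let the root have rank $b$. The rank falls at every star of a selected cell, so such a cell has at most $b$ stars. A selected cell with $\psi_\sigma(y)=1$ is determined by the positions of its stars. We therefore find $\sigma$ among at most $(k+1)^b$ candidates, with at most $2^b$ queries for each.

Before inserting $\sigma$ into $W$, observe the instances
$$A_{\sigma,Q}=K_{O_\sigma\cup Q}\ \oplus\ \bigoplus_{j\in J_\sigma}(D_j\times K_{e_j}),\qquad Q\subseteq J_\sigma .$$
For $j\in J_\sigma$ we have $\mathrm{vec}(D_j\times K_{e_j})={\downarrow}j\setminus\{j\}\subseteq O_\sigma$. So, unless a revision ends the phase,
$$F(A_{\sigma,Q})=g(O_\sigma\cup Q).\tag{6}$$

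**The root has rank at most $R$.** Call a rule $\varphi$ of $F$ *active* at $\sigma\in W$ if
$$\sum_{Q\subseteq J_\sigma}(-1)^{|J_\sigma\setminus Q|}\varphi(A_{\sigma,Q})\ne0 .$$
By (6), some rule is active at every cell of $W$.

We claim that no rule is active at three cells $\sigma^0,\sigma^1,\sigma^*$ whose $j$th letters are $0,1,*$. Suppose $\varphi$ is active at $\sigma^*$. Then for some $Q$ omitting $j$, it takes different values on $A_{\sigma^*,Q}$ and $A_{\sigma^*,Q}\oplus D_j$. So $\varphi$ mentions a connected feature $C$ with $C\to D_j$ and $C\not\to A_{\sigma^*,Q}$. In particular $C\not\to D_j\times K_{e_j}$, whence $C\not\to K_{e_j}$.

Every $A_{\sigma^1,Q}$ contains $D_j$, so it satisfies $C$. Every $A_{\sigma^0,Q}$ maps into $K_{O_{\sigma^0}\cup J_{\sigma^0}}$. This index set is closed and omits $j$, so the instance maps into $K_{e_j}$ and does not satisfy $C$. According to the sign of $C$ in $\varphi$, the rule vanishes on all the instances of $\sigma^0$ or on all those of $\sigma^1$. This proves the claim.

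Let $a(w)$ count the rules active at some cell of $W$ below the node $w$. By the claim,
$$2a(w)\ge a(w0)+a(w1)+a(w*)$$
at every free node. Also $a(w)$ is at least its value at any child. By induction, a node of rank $b\ge1$ has $a(w)\ge(3/2)^{b-1}$. As $a(w)\le t$, every rank is at most $R$.

**Counting insertions.** Let $I(h,b)$ be the largest possible number of insertions below a node of height $h$, counting only those made when its rank just beforehand is at most $b$. Clearly $I(0,b)\le1$ and $I(h,0)\le1$.

Take a free node and $b\ge1$. Each inserted cell is selected at the time of its insertion. So a counted insertion passes through the $*$-child only when that child has rank at most $b-1$.

Suppose a counted insertion passes through the 1-child when that child has rank $b$. By the selection rule, the $*$-child then has rank $b$ too. Since ranks never decrease, the 0-child has rank at most $b-1$ throughout the period in which the node has rank at most $b$.

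Thus at most one child receives counted insertions while at rank $b$. This is also true at a forced node. Hence
$$I(h,b)\le I(h-1,b)+2I(h-1,b-1),$$
and by induction $I(h,b)\le(2h+1)^b$.

Each phase therefore has at most $(2r+1)^R$ insertions. Every update includes an insertion or a revision, which gives the bound on updates. The extra observed instances have size polynomial in $S$, and the time bound follows. ∎

## Appendix B. Proof of Theorem 4

Increasing $\alpha$ only weakens Assumption E, so take $\alpha>1/2$. Fix an integer $c\geq1$ and put $s=4c+1$. Take $d$ and $P$ from the assumption with $(1-\alpha)(1-\gamma)d>s$. Let $n$ be a large power of 2, and regard the elements of $[n]$ as bit strings.

**An expander computed by a short program.** A map $\Gamma:[n]^j\to[n]^d$ defines a hypergraph on $[d]\times[n]$, in which the edge of $u$ has vertices $(i,\Gamma(u)_i)$. Put $q_0=(dn)^\gamma$.

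The map $\Gamma_1(a)=(a,\dots,a)$ is expanding. Given an expanding $\Gamma_j$ with $j<s$, take independent random tables $T_i:[n]^2\to[n]^d$. Let $\Gamma_{j+1}(u,a)$ be the bitwise exclusive-or of $T_i(\Gamma_j(u)_i,a)$ over $i\in[d]$.

Consider a non-empty set of at most $q_0$ arguments $(u,a)$, and fix a value of $a$ that occurs. Since $\alpha>1/2$, some vertex lies in exactly one of the corresponding edges of $\Gamma_j$. So some table entry is read by exactly one argument. Removing that argument and repeating shows that the values of $\Gamma_{j+1}$ on the set are independent and uniform.

For $q\le q_0$ given edges, reveal their $dq$ vertices in turn. Each repeats an earlier vertex with probability at most $q_0/n$. So $\Gamma_{j+1}$ fails to be expanding with probability at most
$$\sum_{q\ge1}\Big(n^s\,2^d\,(q_0/n)^{(1-\alpha)d}\Big)^q,$$
which is less than 1 for large $n$.

Fix successful tables at each step, and let $\Gamma=\Gamma_s$. It is computed by a straight-line program with $s$ input registers and output registers $p_1,\dots,p_d$. Registers hold values in $[n]$. Each gate sets a new register $o=\tau(p,p')$, for some $\tau:[n]^2\to[n]$. The number of gates does not depend on $n$, and every register takes part in a gate.

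**The features.** For each register $p$ and value $a$, let $E_{p,a}$ say that some car has the attribute $not_{p,a}$.

For each gate $\kappa$, of the form $o=\tau(p,p')$, and all values $a,b$, let $G_{\kappa,a,b}$ say that some car has all of the following attributes:

- $gate_{\kappa,a,b}$;
- $not_{p,a'}$ for every $a'\ne a$;
- $not_{p',b'}$ for every $b'\ne b$;
- $not_{o,a'}$ for every $a'\ne\tau(a,b)$.

We use the same symbols for the values of these features.

Call a train *valid* if every gate has a true $G$-feature and every register has a false $E$-feature. The true $G$-features then leave exactly one false $E_{p,a}$ for each $p$. They also force these values $a$ to form the computation of the program on some input $u\in[n]^s$. Conversely, each $u$ has a valid train $A_u$, with one car for each gate.

For a string $z\in\{0,1\}^{[n]^s}$, let $F_z(A)=z_u$ if $A$ is valid with input $u$, and let $F_z(A)=0$ otherwise. Suppose $z$ is the output of the generator, so that
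$$z_u=P\big(x_{1,\Gamma(u)_1},\dots,x_{d,\Gamma(u)_d}\big).$$
Put
$$\Phi=\sum_{\beta\in P^{-1}(1)}\ \prod_{i=1}^d\ \prod_{a:\,x_{i,a}\ne\beta_i}E_{p_i,a}.$$
On a valid train with input $u$ we have $\Phi=z_u$. Hence
$$F_z=\Phi\cdot\prod_\kappa\Big(1-\prod_{a,b}(1-G_{\kappa,a,b})\Big)\cdot\prod_p\Big(1-\prod_aE_{p,a}\Big).$$
Multiply out the sum over $\beta$ and the products over $\kappa$ and $p$. The result is a sum of $t$ rules with weights $\pm1$, where $t$ does not depend on $n$. It takes $O(n^3\log n)$ bits to write down.

**Part (a).** Suppose a learner for sums of $t$ rules runs in time $O((S+L_0)^c)$. Given any string $z$, simulate it for $n^{4c}$ steps. Answer queries according to $F_z$. Test each hypothesis on all the trains $A_u$, and return a counterexample if there is one. Accept $z$ if some hypothesis agrees with $F_z$ on every $A_u$.

This test has circuits of size polynomial in $n$. For large $n$ it accepts every output of the generator. But an accepted string is determined by a hypothesis of $O(n^{4c}\log n)$ bits, whereas $z$ has $n^{4c+1}$ bits. So a uniform string is accepted with probability tending to 0, contrary to Assumption E. The features do not depend on $x$, so they may be given to the learner.

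**Part (b).** Put $V_{p,a}=1-E_{p,a}$ and
$$\Psi=\sum_p\Big(1-\sum_aV_{p,a}\Big)^2+\sum_{o=\tau(p,p')}\ \sum_{a,b}V_{p,a}V_{p',b}E_{o,\tau(a,b)}.$$
This is a non-negative integer. It is zero exactly when each register has one false $E$-feature and the resulting values form a computation.

The score $\Phi-2^d\Psi-\tfrac12$ is a polynomial in the $E$-features with $O(n^2)$ monomials. By Lemmas 1(b) and 5, it is the score of a linear CRM, and its canonical form takes $O(n^2\log n)$ bits. The score is positive exactly when $\Psi=0$ and the encoded input $u$ has $z_u=1$. Its sign can therefore be computed from $z$ alone, and on $A_u$ it gives $z_u$. The test from part (a) now rules out time $O((S+L_0)^c)$, and $c$ was arbitrary. ∎
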